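# A Short Proof that the Greedy Algorithm Can Return the Unique Worst Tour

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin and Yeo proved that, for every $n\ge 3$, the greedy algorithm returns the unique worst tour on some $n$-vertex instance of the Symmetric TSP. We prove this in a few lines, without identifying the greedy tour. For $n\ge 4$, changing one more weight makes that tour arbitrarily many times heavier than the optimum. The resulting instances have $\Omega((n-1)!/n^2)$ optimal tours by a direct count, compared with Gutin and Yeo's $\Omega((n-1)!/(2^n n^{1/2}))$. A classical enumeration result shows further that the proportion of optimal tours in these instances tends to $e^{-2}$.

**Keywords:** Symmetric TSP, greedy algorithm, anti-matroids, domination analysis

## 1 Introduction

Let $\mathcal F$ be a family of subsets of a finite set $E$, and suppose that each element of $E$ has a real weight. The weight of a set is the total weight of its elements, and we seek a lightest inclusion-maximal member of $\mathcal F$. Given $X\subseteq E$, call an element $e\notin X$ *admissible* if some member of $\mathcal F$ contains $X\cup\{e\}$. The *greedy algorithm* begins with $X=\emptyset$ and adds a lightest admissible element for as long as there is one.

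Gutin, Yeo and Zverovich [8] showed that this algorithm can return the worst tour in the Traveling Salesman Problem. Gutin and Yeo [6] then gave a general sufficient condition for the greedy solution to be the unique worst one. It covers the Asymmetric TSP and the Assignment Problem but, as they later pointed out [7], not the Symmetric TSP (STSP). For STSP there is an indirect proof by Bang-Jensen, Gutin and Yeo [2] and a direct one by Gutin and Yeo [7, Theorem 2.2]. Correcting and improving a result of [2], Theorem 2.3 of [7] adds that, for even $n\ge4$, the instance can have $\Omega((n-1)!/(2^n n^{1/2}))$ optimal tours and an arbitrarily large ratio of worst to optimal weight.

The direct proof in [7], the work closest to this note, fixes the intended greedy tour first. For every other tour and every step of the algorithm, it bounds the number of edges of that tour which are still admissible. A case analysis finds a step where the bound is strict, and the weights are designed around the sum of the bounds. The count of optimal tours then uses a bipartition of the vertices and an analysis of alternating tours.

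In Theorem 2.1 we choose the weights first, so that all tours tie while all edge weights differ. Whichever tour the algorithm returns can then be made slightly heavier without changing the order of the edges. This needs no estimate on admissible edges and no case analysis. Theorem 2.2 recovers [7, Theorem 2.3], for odd as well as even $n$ and with more optimal tours. Both proofs are self-contained.

The ingredients are familiar. It is classical that weights of the form $a_i+a_j$ give all tours the same weight; see Berenguer [3], Gilmore, Lawler and Shmoys [5], and the account in [4]. The proof of [7, Theorem 2.3] uses this invariance at one vertex, and it obtains its large ratio by raising the weights of edges that the algorithm reaches late. Raising only the closing edge, as we do, is a textbook device for defeating the nearest neighbor heuristic. Counting cycles by inserting vertices is also standard. Our contribution is the perturbation argument that puts these facts together.

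Following [6], call $(E,\mathcal F)$ an *anti-matroid* if, for some weights, the greedy algorithm returns a maximal set that is strictly heavier than all the others. In STSP on $n\geq 3$ vertices, $E$ is the edge set of the complete graph $K_n$ on $\{1,\dots,n\}$, and the maximal sets are the *tours*, that is, the edge sets of Hamilton cycles. If the edge weights are distinct, then the greedy algorithm meets no ties and its output depends only on the order of the edges by weight.

## 2 Results

**Theorem 2.1** *For every $n\ge3$ there is an instance of STSP on $n$ vertices, with distinct positive integer weights, on which the greedy algorithm returns the unique heaviest tour. In particular, STSP is an anti-matroid.*

**Proof:** Give each edge $\{i,j\}$ the weight $b(\{i,j\})=2^i+2^j$. These weights are distinct even integers. Each vertex has degree two in a tour, so every tour has the same weight $B=2\sum_{i=1}^n2^i$.

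Let $T$ be the greedy tour for $b$, and obtain $c$ from $b$ by adding $1$ to the weight of each edge of $T$. Any two values of $b$ differ by at least $2$, so the order of the edges is unchanged and $T$ is also the greedy tour for $c$. Every tour $H$ satisfies
$$c(H)=B+|H\cap T|,$$
which is largest exactly when $H=T$. □

**Theorem 2.2** *Let $n\ge4$ and let $f(n)\ge1$ be arbitrary. There is an instance of STSP on $n$ vertices, with distinct positive integer weights, on which the greedy tour is the unique heaviest tour and is at least $f(n)$ times as heavy as an optimal tour. For $n\ge6$, the number of optimal tours of this instance is at least*
$$\frac{(n-5)\,(n-4)!}{2}=\Omega\!\left(\frac{(n-1)!}{n^2}\right).$$

**Proof:** Take $B$, $T$ and $c$ from the previous proof, and let $g$ be the last edge that the greedy algorithm adds to $T$. Obtain $w$ from $c$ by adding an integer $M\ge f(n)(B+n)$ to the weight of $g$. The weights remain distinct, since $g$ is now heavier than every other edge.

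The first $n-1$ greedy choices are unaffected, because the only edge made heavier was not among them. They form a Hamilton path, which only $g$ can complete. So $T$ is the greedy tour for $w$. For every tour $H$,
$$
w(H)=\begin{cases}B+|H\cap T|+M&\text{if } g\in H,\\ B+|H\cap T|&\text{if } g\notin H.\end{cases}\tag{1}
$$
Hence $T$ is the unique heaviest tour, and $w(T)>f(n)(B+n)$. As $n\ge4$, some tour avoids $g$. Such a tour weighs less than $B+n$, which gives the required ratio.

By (1), every tour edge-disjoint from $T$ is optimal, so it remains to construct enough of these. Let $n\ge 6$ and write $T$ as $v_1v_2\dots v_nv_1$. Start with the cycle $v_1v_3v_5v_2v_4v_1$, which has no edge in $T$. For $k=6,\dots,n$ in turn, insert $v_k$ into an edge of the current cycle, neither end of which is a neighbor of $v_k$ in $T$. This never creates an edge of $T$.

Of the $k-1$ edges of the current cycle, two are excluded when $k<n$ (those at $v_{k-1}$), and at most four when $k=n$ (those at $v_{n-1}$ or $v_1$). Different sequences of choices give different tours, since removing $v_n,\dots,v_6$ in turn recovers the choices. We therefore obtain at least
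$$(n-5)\prod_{k=6}^{n-1}(k-3)=\frac{(n-5)\,(n-4)!}{2}$$
optimal tours. □

Since $n^2=O(2^nn^{1/2})$, Theorems 2.2 and 2.3 of [7] are now both proved. The following refinement is the only place where we use an outside result.

**Corollary 2.3** *The instances constructed in Theorem 2.2 have $(e^{-2}+o(1))\,(n-1)!/2$ optimal tours as $n\to\infty$.*

**Proof:** For $n\ge6$, tours edge-disjoint from $T$ exist, so by (1) they are exactly the optimal tours. Robbins [9] and Aspvall and Liang [1] proved that, among the $(n-1)!/2$ Hamilton cycles of $K_n$, the proportion sharing no edge with a fixed Hamilton cycle tends to $e^{-2}$. □

**Remark 2.4** The powers of two serve only to avoid ties. If small weights are wanted, one can use $b(\{i,j\})=2(i+j)$, for which all tours again have equal weight. The greedy algorithm starts with $\{1,2\}$. Suppose that it has built a path on $\{1,\dots,k\}$ with ends $k-1$ and $k$, where $2\le k<n$. The admissible edges are then the pairs from $\{k-1,\dots,n\}$ other than $\{k-1,k\}$. Among them, $\{k-1,k+1\}$ is lightest by a margin of at least $2$, and adding it gives a path on $\{1,\dots,k+1\}$ with ends $k$ and $k+1$. The last edge is forced.

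Adding $1$ to the weight of each chosen edge therefore changes no choice and creates no tie for a choice. So the greedy tour can be made the unique heaviest tour using positive integer weights less than $4n$, though these need not be distinct.
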